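\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{A stationary stream and the sufficiency of its signature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the stationary data streams for which the truncated signature is a sufficient statistic, relative to an i.i.d.\ reference law with a positive density. In every dimension and at every degree, the ergodic ones correspond bijectively to the coadjoint orbits of the signature group that satisfy an integrability condition. For any stationary stream with densities that is not a mixture of these, the signature loses information at a positive rate per observation.
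\end{abstract}

\section{Introduction}
In applications a stream is replaced by its truncated signature. Ni \cite{Ni} proved that the lead-lag signature of degree $n$ of a scalar stream contains the empirical moments of the increments up to order $n$, and proposed it as a statistic for inference. We ask for which random streams this replacement loses nothing.

We answer the question for streams with stationary increments, in every dimension and at every degree. Likelihoods are taken with respect to an i.i.d.\ law $\mu^{\Z}$, where $\mu$ has a positive density. The results therefore concern models which contain this white noise and whose members have densities. We prove four statements.
\begin{enumerate}
\item The ergodic laws for which the signature $\Phi$ of degree $n$ is sufficient correspond bijectively to the \emph{admissible} coadjoint orbits of the signature group (Definition \ref{admissible}). The likelihood is a matrix coefficient $\langle\psi^*,\Pi_\xi(\Phi)\psi\rangle$ of the representation attached to the orbit. The non-ergodic laws with this property are the mixtures of these.
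\item For every other stationary law with densities, the Kullback--Leibler information lost on $L$ observations grows at least linearly in $L$.
\item An ergodic law in the list is either i.i.d., with a likelihood that depends only on the empirical moments, or rigid: some non-constant polynomial of one increment is determined by the other increments.
\item If time is added as a channel and $\mu$ is Gaussian, the laws in the list, taken over all degrees, are weakly dense among stationary laws.
\end{enumerate}
The main result is Theorem \ref{main}. It also covers the time-augmented signature of a continuous process at integer times, with Wiener measure as the reference. Admissibility plays the role that finiteness of the partition function plays for an exponential family, and we do not reduce it to an algebraic test in general. Non-stationary laws and discrete increments are not treated.

Theorem \ref{main} is of de Finetti type. For sums of i.i.d.\ terms such theorems lead to exponential families \cite{DF90,Lauritzen,Smith}, and for transition counts they lead to Markov chains \cite{DF80}. Freedman \cite{Freedman} showed that, for a discrete statistic compatible with concatenation, the stationary problem reduces to the ergodic one. For nilpotent groups the closest results concern discrete random walks. If the steps generate the group as a semigroup, the extremal positive harmonic functions are characters \cite{Margulis,VM}. Otherwise, on the Heisenberg group, Benoist \cite{Benoist} finds in addition functions induced from characters, and he shows that this description fails in step three. Lead-lag signatures of degree at least two generate a proper semigroup, because the quadratic variation only increases. Stationarity and densities allow us to treat any step.

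The proof combines three known tools: the exchange of a conserved quantity with a distant region, as for canonical Gibbs measures \cite{Georgii}; Schmidt's theorem on tight cocycles \cite{Schmidt}; and the induction behind Kirillov's orbit method \cite{Kirillov,CG}.

\section{Notation and Preliminaries}
\subsection{Signatures}
We refer to \cite{LCL} for signatures, Chen's identity and the shuffle product property. A stream is given by its increments $x=(x_1,\dots,x_L)$, with $x_j\in\R^d$.

\begin{definition}[Lead-lag signature \cite{FHL,Ni}]
The lead-lag path $(X^{\rm lead},X^{\rm lag})$ in $\R^{2d}$ moves linearly by $(x_1,0),(0,x_1),(x_2,0),(0,x_2),\dots$ in turn. Its signature truncated at degree $n$ is denoted by $S^n(x)$. The lead-lag signature \emph{with time} is that of the stream $((1,x_j))_j$ in $\R^{d+1}$.
\end{definition}

The next lemma makes this statistic concrete in terms of the iterated sums of \cite{DET}. It is needed only in Sections \ref{multi} and \ref{examples}.

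\begin{lemma}\label{sums}
The linear functionals of $S^n(x)$ are the linear combinations of $1$ and the iterated sums $\sum_{j_1<\dots<j_k}q_1(x_{j_1})\cdots q_k(x_{j_k})$, where the $q_i$ are non-constant monomials and the weight $\sum_i\deg q_i$ is at most $n$.
\end{lemma}
\begin{proof}
Chen's identity gives one inclusion. For the other, put
\[
Q^q=\int\nabla q(X^{\rm lead}-X^{\rm lag})\cdot dX^{\rm lead}.
\]
This path is constant on lag segments. On the $j$th lead segment, parametrised by $v\in[0,1]$, we have $dQ^q=q(x_j)\,d(v^{\deg q})$. By the shuffle product property, the iterated integral of $Q^{q_1},\dots,Q^{q_k}$ is a linear functional of degree $\sum_i\deg q_i$ of the signature. It equals the required sum plus a combination of shorter sums of the same weight. Induction on $k$ completes the proof.
\end{proof}

\subsection{The signature group}
The classification uses only the following structure.

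\begin{definition}[Signature scheme]
A signature scheme consists of a standard probability space $(\mathcal A,\mu)$, a simply connected nilpotent Lie group $G$, a continuous homomorphism $\tau:G\to\R$, and a measurable map $g:\mathcal A\to\tau^{-1}(1)$. Write
\[
G_L=\tau^{-1}(L),\qquad \Gamma=\tau^{-1}(\Z),\qquad \Phi(x_1,\dots,x_L)=g(x_1)\cdots g(x_L),
\]
and let $dy$ be the Haar measure of $\Gamma$, which is bi-invariant. We require an integer $L_*\ge1$ and an open subsemigroup $U\subset\bigcup_{L\ge L_*}G_L$ of $\Gamma$ with the following property. For each integer $L\ge L_*$, the law of $\Phi$ under $\mu^L$ has a density $\nu$ on $G_L$ which is positive exactly on $U_L=U\cap G_L$.
\end{definition}
We set $\nu=0$ outside $U$. The function $\bar\nu=2^{-\tau}\nu$ is integrable on $\Gamma$.

\begin{lemma}\label{schemes}
The following are signature schemes.
\begin{enumerate}
\item[(a)] $\mu$ is equivalent to Lebesgue measure on $\R^d$, $g(x)=(S^n(x),1)$ with $S^n$ the lead-lag signature with or without time, $\tau$ is the last coordinate, and $G$ is the smallest closed connected group containing the image of $g$. The signature of the piecewise linear interpolation may also be used.
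\item[(b)] $\mu$ is Wiener measure on paths $x:[0,1]\to\R^d$, $g(x)$ is the truncated Stratonovich signature of $(t,x_t)$, $G$ is the free nilpotent group, and $\tau$ is the time increment.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The map $g$ is polynomial. The Zariski closure $V_L$ of $\Phi(\R^{dL})$ is irreducible, and $V_{L+1}$ contains $V_Lg(x)$ and $g(x)V_L$. For some $L$ the dimension stops growing, and then $V_{L+1}=V_Lg(x)=g(x)V_L$ for all $x$.

The group $K=\{y:V_Ly=V_L\}\subset G_0$ is algebraic, hence connected. It contains every $g(x)g(0)^{-1}$ and is normalised by every $g(x)$. By minimality of $G$, it is normal and $\dim G/K\le1$. So $K=G_0$ and $V_L=G_L$, for this $L$ and all larger ones.

For these $L$ the map $\Phi:\R^{dL}\to G_L$ is a submersion off a null set. Let $U_L$ be the image of its regular points. A concatenation of regular points is regular, so $U$ is a semigroup.

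(b) By H\"ormander's theorem \cite{Hormander}, the Green measure of the diffusion on $G$ with generator $e_0+\frac12\sum_{i=1}^d e_i^2$ has a smooth density $\nu$ on $\{\tau>0\}$. Its restriction to $G_L$ is the density at time $L$. The set where it is positive is a semigroup by the Chapman--Kolmogorov equation.
\end{proof}

\subsection{Coadjoint orbits}
Let $\mathfrak g$ be the Lie algebra of $G$. Fix ideals $0=\mathfrak k_0\subset\dots\subset\mathfrak k_r=\mathfrak g$ with $\dim\mathfrak k_i=i$ and $\mathfrak k_{r-1}=\ker d\tau$, and put $K_i=\exp\mathfrak k_i$. For $\xi\in\mathfrak g^*$ let
\[
\mathfrak p_i(\xi)=\sum_{j\le i}\{Y\in\mathfrak k_j:\xi([Y,\mathfrak k_j])=0\}.
\]
We use two facts from \cite[Chapters 1 and 3]{CG}.
\begin{itemize}
\item (Vergne) $\mathfrak p_i(\xi)$ is a subalgebra, and it is a maximal isotropic subspace of $\mathfrak k_i$ for the form $\xi([\cdot,\cdot])$.
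\item (Pukanszky) Every functional that agrees with $\xi$ on $\mathfrak p_r(\xi)$ lies in the coadjoint orbit of $\xi$.
\end{itemize}

\begin{definition}[States]
A state of height $i$ is a pair $z=(H_z,\chi_z)$, where $H_z=\exp\mathfrak p_i(\xi)$ for some $\xi$, and $\chi_z:H_z\to\R$ is the homomorphism $\exp Y\mapsto\xi(Y)$. The group $G$ acts on states on the right by
\[
zy=\big(y^{-1}H_zy,\ \chi_z(y\,\cdot\,y^{-1})\big).
\]
A state restricts to each lower height $j$ by intersection with $K_j$.
\end{definition}

Given an orbit $Z$ of states, we choose a base point $z_*=(H,\chi)$ with stabiliser $N$, and a Borel map $\sigma:Z\to G$ with $z_*\sigma(z)=z$. For $y\in G$ and $\kappa\in N$ put
\[
\alpha(z,y)=\sigma(z)\,y\,\sigma(zy)^{-1}\in N,\qquad \kappa^z=\sigma(z)^{-1}\kappa\,\sigma(z).
\]
The elements $\kappa^z$ form the stabiliser of $z$. We have $\alpha(z,yy')=\alpha(z,y)\alpha(zy,y')$ and
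\begin{equation}\label{transport}
\alpha(z,\kappa^zy)=\kappa\,\alpha(z,y),\qquad y\,\kappa^{zy}y^{-1}=\big(\alpha(z,y)\,\kappa\,\alpha(z,y)^{-1}\big)^z .
\end{equation}

\begin{lemma}\label{states}
Let $Z$ be an orbit of states of height $i$.
\begin{enumerate}
\item[(a)] $N$ is connected and $N\cap K_i=H$. The orbits of states of height $r$ correspond bijectively to the coadjoint orbits.
\item[(b)] If $i<r$, the states of height $i+1$ that restrict to $z_*$ consist of the group $H'=N\cap K_{i+1}$ with an arbitrary extension of $\chi$.
\item[(c)] Suppose $H'\ne H$, and let $s:H'\to\R$ be a continuous homomorphism with kernel $H$. The extensions of $\chi$ are $\chi_\beta=\chi_0+\beta s$, for $\beta\in\R$. There is a continuous homomorphism $\theta:N\to\R$, vanishing on $H'$, such that
\begin{equation}\label{theta}
s(\alpha\kappa\alpha^{-1})=s(\kappa),\qquad \chi_\beta(\alpha\kappa\alpha^{-1})=\chi_{\beta+\theta(\alpha)}(\kappa)\qquad(\alpha\in N,\ \kappa\in H').
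\end{equation}
The states of height $i+1$ over $Z$ are $(z,\beta):=(H',\chi_\beta)\sigma(z)$, and
\begin{equation}\label{action}
(z,\beta)y=\big(zy,\ \beta+\theta(\alpha(z,y))\big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z_*$ come from $\xi$, and let $\perp$ refer to the form $\xi([\cdot,\cdot])$. The group $N$ is algebraic, hence connected. Its Lie algebra is $\mathfrak n=\{Y:[Y,\mathfrak p_i]\subset\mathfrak p_i\cap\ker\xi\}$. Since $\mathfrak p_i\subset\mathfrak n\subset\mathfrak p_i^\perp$, maximality gives $\mathfrak n\cap\mathfrak k_i=\mathfrak p_i$. The map from functionals to states is equivariant, so Pukanszky's property gives the rest of (a).

The space $\mathfrak p_i^\perp\cap\mathfrak k_{i+1}$ exceeds $\mathfrak p_i$ by at most one dimension, so it is isotropic. It contains $\mathfrak p_{i+1}$ and therefore equals it. Also $\mathfrak p_i=\mathfrak p_{i+1}\cap\mathfrak k_i$ is an ideal of $\mathfrak p_{i+1}$, so $\mathfrak p_{i+1}\subset\mathfrak n$. Hence $\mathfrak p_{i+1}=\mathfrak n\cap\mathfrak k_{i+1}$. By induction on the height, any functional that agrees with $\xi$ on $\mathfrak p_i$ has the same $\mathfrak p_1,\dots,\mathfrak p_{i+1}$. This gives (b).

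For (c), we have $[N,H']\subset N\cap K_i=H$, so $s$ is invariant under $N$. The conjugate of $\chi_0$ by $\alpha\in N$ is again an extension of $\chi$, and this defines $\theta(\alpha)$. Formula \eqref{action} follows from \eqref{transport} and \eqref{theta}.
\end{proof}

\subsection{Cocycles}
\begin{theorem}[Schmidt \cite{Schmidt}; see also \cite{AW}]\label{schmidt}
Let $T$ be an invertible ergodic transformation preserving a probability, and let $b$ be a real measurable function. If the sums $\sum_{j=0}^{L-1}b\circ T^j$, $L\ge1$, are tight, then $b=\beta\circ T-\beta$ almost surely for some real measurable $\beta$.
\end{theorem}

\begin{lemma}\label{recover}
If $(\beta_j)_{j\in\Z}$ is a real stationary ergodic sequence, then $\beta_0$ is almost surely a function of $(\beta_j-\beta_{j-1})_{j\le0}$, and also of $(\beta_j-\beta_{j-1})_{j\ge1}$.
\end{lemma}
\begin{proof}
By the ergodic theorem, for either choice of sign, $\beta_0$ is the only $v$ for which $J^{-1}\sum_{j=1}^J\arctan(v+\beta_{\pm j}-\beta_0)$ tends to $\E\arctan\beta_0$.
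\end{proof}

\section{A stationary stream and its likelihood}
Fix a signature scheme. Let $T$ be the shift on $\mathcal A^{\Z}$, let $\F_0=\sigma(x_j:j\le0)$, and write $\Phi_{a,b}=\Phi(x_{a+1},\dots,x_b)$. For a stationary law $P$, let $P_L$ be the law of $(x_1,\dots,x_L)$.

\subsection{Sufficiency}
\begin{definition}
A stationary law $P$ is \emph{summarised} by the signature if, for every $L$, $P_L$ has a density with respect to $\mu^L$ that is a function of $\Phi$.
\end{definition}
Consider a model that contains $\mu^{\Z}$ and is dominated by it at each length. By the factorisation criterion, the signature is sufficient at every length exactly when every member is summarised.

If $P_L\ll\mu^L$, the information lost by the signature is the conditional relative entropy
\[
\Delta_L(P)=\E\,D\big(P_L(\cdot\mid\Phi)\,\big\|\,\mu^L(\cdot\mid\Phi)\big).
\]
It equals $D(P_L\|\mu^L)-D(\Phi_*P_L\|\Phi_*\mu^L)$ when the first term is finite. It vanishes exactly when the density of $P_L$ is a function of $\Phi$.

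\begin{lemma}\label{loss}
If $P$ is stationary and $P_L\ll\mu^L$ for all $L$, then $\Delta_L(P)/L$ converges in $[0,\infty]$. The limit is zero if and only if $P$ is summarised.
\end{lemma}
\begin{proof}
Split a stream into blocks $u,v$ of lengths $L,L'$. By the chain rule, conditioning on the finer statistic $(\Phi(u),\Phi(v))$ does not increase $\Delta_{L+L'}$. The reference conditional law is then a product, so the relative entropy is at least the sum of those of the two marginals. By convexity and stationarity these are at least $\Delta_L$ and $\Delta_{L'}$. Thus $\Delta_L$ is superadditive, and $\Delta_L/L\to\sup_L\Delta_L/L$.
\end{proof}

The second part of the next lemma is the analogue of Freedman's theorem \cite{Freedman}.

\begin{lemma}\label{past}
If $P$ is summarised, there is a function $h(\omega,y)\ge0$, jointly measurable for $\F_0$ and the Borel sets of $\Gamma$, such that
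\begin{equation}\label{h}
P(dx_1\cdots dx_L\mid\F_0)=h(\omega,\Phi(x))\,\mu^L(dx)\qquad(L\ge L_*).
\end{equation}
A stationary law is summarised if and only if almost all its ergodic components are.
\end{lemma}
\begin{proof}
Let $L\ge1$ and $L'=L+L_*$. For each $J$, the density of $(x_{-J},\dots,x_{L'})$ is a function of $(x_{-J},\dots,x_0)$ and $\Phi_{0,L'}$. So, given $\F_0$ and $\Phi_{0,L'}$, the block $(x_1,\dots,x_{L'})$ has the same law as under $\mu^{\Z}$. In particular $(x_1,\dots,x_L)$ has conditional density
\[
\nu\big(\Phi(x)^{-1}\Phi_{0,L'}\big)\big/\nu(\Phi_{0,L'}).
\]
Averaging given $\F_0$ yields $h$. The invariant $\sigma$-field lies in $\F_0$ up to null sets, and averaging given it shows that the ergodic components are summarised. Conversely, the conditions $P_L\ll\mu^L$ and $P_L(\cdot\mid\Phi)=\mu^L(\cdot\mid\Phi)$ pass to mixtures.
\end{proof}

\subsection{The law attached to an orbit}
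We first show that a stationary motion on a homogeneous space forces irreducibility.

\begin{lemma}\label{control}
Let $N\subset G$ be a closed connected subgroup and $Z=N\backslash G$, with invariant measure $dz$. Suppose that a stationary sequence $(z_j)$ in $Z$ satisfies $z_L\in z_0U_L$ almost surely for all $L\ge L_*$. Then $NG_0=G$. For each compact $C\subset Z$ and all large $L$, we have $C\subset zU_L$ for every $z\in C$. In particular, for each $z$, the image of $\bar\nu(y)dy$ under $y\mapsto zy$ is equivalent to $dz$.
\end{lemma}
\begin{proof}
If $N\subset G_0$, then $\tau$ is defined on $Z$ and $\tau(z_L)=\tau(z_0)+L$, which contradicts stationarity. So $NG_0=G$, and $y\mapsto zy$ is a submersion on each $G_L$. Consequently the sets $\{(z,z'):z'\in zU_L\}$ are open. Write $z\to z'$ for the transitive relation $z'\in zU$.

Some open box $O\times O'$ inside this relation contains $(z_0,z_{L_*})$ with positive probability. On that event, Poincar\'e recurrence gives $j\ge2L_*$ with $z_j\in O$, and then $z_{L_*}\to z_j\to z_{L_*}$. So some point $z$ satisfies $z\to z$.

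We deduce that all pairs are related, by induction on $\dim Z$. The case of a point is trivial. Otherwise choose a connected $N_1$ in which $N$ is normal of codimension one. The group $N_1/N\cong\R$ acts on $Z$ on the left and commutes with $G$. The quotient is $N_1\backslash G$, where all pairs are related by induction. The set $\{v\in\R:z\to v\cdot z\}$ is an open semigroup containing $0$, so it is $\R$. For any $z',z''$ we therefore have $z'\to v\cdot z\to v'\cdot z\to z''$ for suitable $v,v'$.

Let $p$ be the greatest common divisor of the semigroup $\{L:z\in zU_L\}$. Every point leads back to $z$, so the open sets $\bigcup_{L\equiv a\ ({\rm mod}\ p)}zU_L$ are disjoint for distinct residues $a$. They are non-empty and cover the connected space $Z$, so $p=1$. Thus $z\in zU_L$ for all large $L$. Finitely many lengths suffice to go from $C$ to $z$ and from $z$ to $C$, and the claim follows.
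\end{proof}

For $\xi\in\mathfrak g^*$, let $Z_\xi$ be the orbit of its state $(H,\chi)$ of height $r$. By Lemma \ref{states}, $Z_\xi=H\backslash G$, and its dimension is half that of the coadjoint orbit. Put $c(z,y)=\chi(\alpha(z,y))$. For non-negative functions on $Z_\xi$ define
\[
\Pi_\xi(y)\phi(z)=e^{c(z,y)}\phi(zy),\qquad M_\xi\phi=\int\Pi_\xi(g(x))\phi\ \mu(dx).
\]
Thus $\Pi_\xi$ is Kirillov's representation with $e^{\chi}$ in place of $e^{i\chi}$. Let $M_\xi^*$ be the adjoint of $M_\xi$ for the pairing $\langle\phi,\phi'\rangle=\int\phi\phi'\,dz$.

\begin{definition}[Admissible orbit]\label{admissible}
The orbit of $\xi$ is admissible if there are measurable $\psi,\psi^*:Z_\xi\to(0,\infty)$ with $M_\xi\psi=\psi$ and $M_\xi^*\psi^*=\psi^*$ almost everywhere, and $\langle\psi^*,\psi\rangle=1$.
\end{definition}
Another choice of $\xi$ in the orbit, or of $\sigma$, changes $c(z,y)$ by a term $f(zy)-f(z)$. This affects neither the definition nor the law constructed next.

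For an admissible orbit, let $z_0$ have law $\psi\psi^*dz$. Given the past, let $x_j$ have law
\begin{equation}\label{chain}
e^{c(z_{j-1},g(x))}\,\frac{\psi(z_{j-1}g(x))}{\psi(z_{j-1})}\,\mu(dx),\qquad\text{and put } z_j=z_{j-1}g(x_j).
\end{equation}
This chain is stationary, so it extends to all $j\in\Z$. Let $P_\xi$ be the law of $(x_j)$. Its likelihood is
\begin{equation}\label{coefficient}
\frac{d(P_\xi)_L}{d\mu^L}(x)=\big\langle\psi^*,\Pi_\xi(\Phi(x))\psi\big\rangle,
\end{equation}
so $P_\xi$ is summarised.

\begin{lemma}\label{orbitlaw}
The law $P_\xi$ is ergodic and does not depend on the choice of $\psi,\psi^*$. The state $z_0$ is almost surely a function of $(x_j)_{j\le0}$, and also of $(x_j)_{j\ge1}$. Distinct admissible orbits give distinct laws.
\end{lemma}
\begin{proof}
An invariant event of the chain has the form $\{z_0\in B\}$, where $1_B(z_0)=1_B(z_L)$ almost surely for all $L$. By Lemma \ref{control}, $B$ is null or conull. So the chain is ergodic.

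Let $\tilde\psi,\tilde\psi^*$ be another pair. For each constant $R$, the sequence $\min(\tilde\psi/\psi,R)(z_j)$ is a bounded stationary supermartingale, so it does not depend on $j$. Hence $\tilde\psi/\psi$ is constant. Then $\tilde\psi\tilde\psi^*dz$ is an absolutely continuous invariant probability of the same ergodic chain, so it equals $\psi\psi^*dz$.

Restrict $z_j$ to the heights $0,1,\dots,r$ in turn. By \eqref{action}, each height adds at most one real coordinate. Its increments are functions of the lower state and of $x_j$. Lemma \ref{recover} now gives the second claim by induction.

It follows that \eqref{h} holds with $h(\omega,y)=e^{c(z_0,y)}\psi(z_0y)/\psi(z_0)$. This function is positive, and
\[
h(\omega,\kappa y)=e^{\chi_{z_0}(\kappa)}h(\omega,y)\qquad(\kappa\in H_{z_0}\cap\Gamma).
\]
Suppose another orbit gives the same law, with state $z_0'$. For almost every $\omega$, the two functions $h$ agree almost everywhere on $U$. So $\chi_{z_0}(\kappa)=\chi_{z_0'}(\kappa)$ whenever both are defined and $U\cap\kappa^{-1}U\ne\emptyset$.

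Assume that $z_0$ and $z_0'$ agree at height $i$. Their groups at height $i+1$ then agree, by Lemma \ref{states}(b). If this group is larger than the one at height $i$, it contains such a $\kappa$ outside $K_i$. Indeed, for $i+1<r$ take $\kappa$ near the identity, and for $i+1=r$ take $\kappa\in U$ fixing $z_0$, which exists by Lemma \ref{control}. So the states agree at height $i+1$. By induction $z_0=z_0'$, and the orbits coincide.
\end{proof}

\section{The General Case}
We now show that there are no other ergodic laws. Until Theorem \ref{main}, $P$ is ergodic and summarised. We construct its state one height at a time.

\begin{definition}
We say that $P$ \emph{has a state of height $i$} if there are an orbit $Z$ of states of height $i$, an $\F_0$-measurable $z_0\in Z$, and a version of $h$ in \eqref{h}, such that $z_j:=z_0\circ T^j$ satisfies $z_j=z_{j-1}g(x_j)$ almost surely, and
\begin{equation}\label{equivariance}
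h(\omega,\kappa y)=e^{\chi_{z_0}(\kappa)}h(\omega,y)\qquad\text{for all }\kappa\in H_{z_0}\cap\Gamma,\ y\in\Gamma .
\end{equation}
\end{definition}

By Lemma \ref{past}, this holds for $i=0$. Assume that it holds for some $i<r$, and use the notation of Lemma \ref{states}. If $H'=H$, it holds for $i+1$ with the same data. So assume $H'\neq H$, and put $\Lambda=H'\cap\Gamma$. There are two cases.
\begin{itemize}
\item In a \emph{space step}, $i+1<r$. Then $\Lambda=H'\subset G_0$ and $s(\Lambda)=\R$.
\item In the \emph{time step}, $i+1=r$. Then $H'=N$ and $\theta=0$. We take $s=\tau$, so that $s(\Lambda)=\Z$.
\end{itemize}
Define the additive cocycle $b_j$ and the weights $W$ by
\[
b_j=\theta(\alpha(z_0,\Phi_{0,j})),\qquad
W(\kappa,L)=\min\Big\{1,\frac{\nu(\kappa^{z_0}\Phi_{0,L})}{\nu(\Phi_{0,L})}\Big\}\qquad(\kappa\in\Lambda,\ L\ge L_*).
\]
The first lemma says that a change in one block can be compensated in later blocks at a known cost.

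\begin{lemma}[Exchange identity]\label{exchange}
Let $\kappa_0,\dots,\kappa_k\in\Lambda$ satisfy $\sum_a s(\kappa_a)=0$. Let $L_a$ and $L_a'=L_a+\tau(\kappa_a)$ be at least $L_*$, and let $m_1,\dots,m_k\ge0$ be integers. Put $j_0=j_0'=0$ and
\[
j_a=j_{a-1}+L_{a-1}+m_a,\qquad j_a'=j_{a-1}'+L_{a-1}'+m_a .
\]
For every measurable $F\ge0$, which may also depend on the past $(x_j)_{j\le0}$,
\begin{multline}\label{swap}
\E\Big[F\big(\kappa_0^{z_0}\Phi_{0,L_0},b_{j_1},\dots,b_{j_k}\big)\prod_{a=0}^k e^{\chi_{b_{j_a}}(\kappa_a)}\,W(\kappa_a,L_a)\circ T^{j_a}\Big]\\
=\E\Big[F\big(\Phi_{0,L_0'},b_{j_1'},\dots,b_{j_k'}\big)\prod_{a=0}^k W(\kappa_a^{-1},L_a')\circ T^{j_a'}\Big].
\end{multline}
\end{lemma}
\begin{proof}
Condition on $\F_0$. Let $y_a=\Phi_{j_a,j_a+L_a}$, and let $u_a\in\mathcal A^{m_a}$ be the gap before block $a$. The joint law of these variables is
\[
h(\omega,y)\prod_a\nu(y_a)\,dy_a\prod_a\mu^{m_a}(du_a),\qquad y=y_0\Phi(u_1)y_1\cdots\Phi(u_k)y_k .
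\]
Let $\zeta_a$ be the state at the start of block $a$, and replace each $y_a$ by $y_a'=\kappa_a^{\zeta_a}y_a\in G_{L_a'}$. Since $\kappa_a^{\zeta_a}$ fixes $\zeta_a$, none of the $\zeta_a$ changes. The values of the cocycle $b$ at the starts of the blocks do not change either, by \eqref{transport} and $\theta(\kappa_a)=0$. The substitution is a triangular bijection made of left translations, so it preserves $\prod dy_a\prod\mu^{m_a}(du_a)$.

Move the inserted factors to the left with \eqref{transport}. The new product is $y'=\eta^{z_0}y$, where
\[
\eta=\prod_{a=0}^k\alpha_a\kappa_a\alpha_a^{-1},\qquad \alpha_a=\alpha(z_0,\Phi_{0,j_a}).
\]
By \eqref{theta}, $s(\eta)=0$, so $\eta\in H$, and $\chi(\eta)=\sum_a\chi_{b_{j_a}}(\kappa_a)$. Hence $h(\omega,y')=e^{\chi(\eta)}h(\omega,y)$ by \eqref{equivariance}. Both sides of \eqref{swap} are therefore the integral of
\[
F(y_0',b_{j_1},\dots,b_{j_k})\,h(\omega,y')\prod_a\min\{\nu(y_a),\nu(y_a')\}.\qedhere
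\]
\end{proof}

Next we check that compensation is possible with positive probability.

\begin{lemma}\label{compensators}
In a space step, let $\kappa(u)$ be a one-parameter subgroup of $H'$ with $s(\kappa(u))=u$, and put $\ell(u)=L_*$. Then $W(\kappa(u),\ell(u))\to1$ in probability as $u\to0$.

In the time step, for $u=\pm1$ there are $\kappa(u)\in\Lambda$ and $\ell(u)>L_*$ with $s(\kappa(u))=u$ and $\E W(\kappa(u),\ell(u))>0$.
\end{lemma}
\begin{proof}
Translation is continuous in $L^1(dy)$. This gives convergence in measure under $P(d\omega)\nu(y)dy$ on $\mathcal A^{\Z}\times G_{L_*}$. The joint law of the past and $\Phi_{0,L_*}$ is absolutely continuous with respect to that measure, which proves the first claim.

For the second, take a compact $C$ with $P(z_0\in C)>1/2$. By Lemma \ref{control}, choose $\ell>L_*$ such that $C\subset zU_{\ell+u}$ for all $z\in C$. With positive probability $z_0,z_\ell\in C$. On this event $\kappa^{z_0}\Phi_{0,\ell}\in U$ for some $\kappa\in N\cap G_u$. The condition is open in $\kappa$, so one member of a countable dense set satisfies it with positive probability.
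\end{proof}

Write $W_u=W(\kappa(u),\ell(u))$. The next lemma produces the new coordinate of the state.

\begin{lemma}\label{coboundary}
There is an $\F_0$-measurable real $\beta$ with $b_j=\beta\circ T^j-\beta$ almost surely for all $j\ge0$.
\end{lemma}
\begin{proof}
In the time step take $\beta=0$. In a space step apply \eqref{swap} with $k=1$, $\kappa_0=\kappa(-u)$, $\kappa_1=\kappa(u)$ and $F=1$. For all $j\ge L_*$ it gives
\[
\E\big[e^{ub_j}\,W_{-u}\,(W_u\circ T^j)\big]\le1 .
\]
Hence
\[
P(ub_j>R)\le P(W_{-u}<\tfrac12)+P(W_u<\tfrac12)+4e^{-R}.
\]
Choose $u$ small, of either sign, and then $R$ large. By Lemma \ref{compensators}, the family $(b_j)$ is tight. Theorem \ref{schmidt} provides $\beta$, and Lemma \ref{recover} shows that it can be taken $\F_0$-measurable.
\end{proof}

\begin{lemma}\label{step}
$P$ has a state of height $i+1$.
\end{lemma}
\begin{proof}
Let $I=[-\delta,\delta]$ in a space step and $I=\{\pm1\}$ in the time step. For $u\in I$ put
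\begin{align*}
B(u)&=\E\big[e^{\chi_\beta(\kappa(u))}W_u\,;\,|\beta|\le R\big],\\
B'(u)&=\E\big[W\big(\kappa(u)^{-1},\ell(u)+\tau(\kappa(u))\big)\,;\,|\beta|\le R\big].
\end{align*}
Both are finite. By Lemma \ref{compensators}, we can fix $R$ and $\delta$ such that $B>0$ on $I$.

Take any $\kappa_0\in\Lambda$, and $u_1,\dots,u_k\in I$ with $\sum_a u_a=-s(\kappa_0)$. Apply \eqref{swap} with $\kappa_a=\kappa(u_a)$ and $L_a=\ell(u_a)$ for $a\ge1$, and with
\[
F(y,v_1,\dots,v_k)=\phi(\omega,y)\prod_{a=1}^k1_{\{|\beta+v_a|\le R\}} .
\]
Here $\phi\ge0$ is bounded, is $\F_0$-measurable in $\omega$, and vanishes when $|\beta|$ is large. Since $\sum_as(\kappa_a)=0$, we may replace each $b_{j_a}$ in the exponent by $\beta+b_{j_a}=\beta\circ T^{j_a}$.

On each side, the factor with index $a\ge1$ is now a fixed bounded function composed with a power of $T$. Take Ces\`aro limits in $m_k$, then in $m_{k-1}$, and so on. The ergodic theorem gives
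\begin{multline}\label{averaged}
\E\big[\phi(\omega,\kappa_0^{z_0}\Phi_{0,L_0})\,e^{\chi_\beta(\kappa_0)}\,W(\kappa_0,L_0)\big]\prod_{a=1}^kB(u_a)\\
=\E\big[\phi(\omega,\Phi_{0,L_0'})\,W(\kappa_0^{-1},L_0')\big]\prod_{a=1}^kB'(u_a).
\end{multline}

First let $\kappa_0$ be the identity. Then $\prod B(u_a)=\prod B'(u_a)$ whenever $\sum u_a=0$. So $B'>0$, and the measurable function $\gamma=\log(B/B')$ satisfies $\sum\gamma(u_a)=0$ whenever $\sum u_a=0$. It follows that $\gamma(u)=-\lambda u$ for a constant $\lambda$.

For general $\kappa_0$, the ratio of the two products in \eqref{averaged} is thus $e^{\lambda s(\kappa_0)}$. We absorb it by renaming $\beta+\lambda$ as $\beta$. Write the two expectations as integrals against $h$. Both carry the weight $\min\{\nu(y),\nu(\kappa_0^{z_0}y)\}$, and $\phi$ and $L_0$ are arbitrary. Hence, for each $\kappa\in\Lambda$,
\begin{equation}\label{ae}
h(\omega,\kappa^{z_0}y)=e^{\chi_\beta(\kappa)}h(\omega,y)\quad\text{for a.e. }(\omega,y)\text{ with }y\in U,\ \kappa^{z_0}y\in U .
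\end{equation}

To remove the exceptional sets, let $d\kappa$ be the Haar measure of $\Lambda$ and put
\[
\tilde h(\omega,y)=\frac{\int_\Lambda e^{-\chi_\beta(\kappa)}\,h(\omega,\kappa^{z_0}y)\,\bar\nu(\kappa^{z_0}y)\,d\kappa}{\int_\Lambda\bar\nu(\kappa^{z_0}y)\,d\kappa},
\]
with $\tilde h=0$ where the quotient is undefined or infinite. The denominator is positive on $U$ and finite almost everywhere. By \eqref{ae} and Fubini's theorem, $\tilde h=h$ almost everywhere on $U$, so $\tilde h$ is a version of $h$. By invariance of $d\kappa$, it satisfies \eqref{equivariance} for the state $(z_0,\beta)$.

This state moves by the action of $g(x_j)$, by \eqref{action} and Lemma \ref{coboundary}. It also lies in a single orbit. If $\theta\ne0$, then $G$ is transitive on $Z\times\R$. If $\theta=0$, then $\beta$ is invariant and hence constant.
\end{proof}

\begin{theorem}[Classification]\label{main}
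Fix a signature scheme, for instance one from Lemma \ref{schemes}. Let $P$ be a stationary law with $P_L\ll\mu^L$ for all $L$. The following are equivalent.
\begin{enumerate}
\item[(i)] $P$ is summarised by the signature.
\item[(ii)] $\liminf_{L\to\infty}\Delta_L(P)/L=0$.
\item[(iii)] Almost every ergodic component of $P$ is the law $P_\xi$ of an admissible coadjoint orbit.
\end{enumerate}
The assignment $\xi\mapsto P_\xi$ induces a bijection from the admissible coadjoint orbits onto the ergodic summarised laws.
\end{theorem}
\begin{proof}
By Lemmas \ref{loss}, \ref{past} and \ref{orbitlaw}, it remains to show that an ergodic summarised law $P$ is some $P_\xi$. By Lemma \ref{step} and induction, $P$ has a state of height $r$, with values in some $Z=Z_\xi$. By \eqref{transport} and \eqref{equivariance}, the function $e^{-c(z_0,y)}h(\omega,y)$ is left invariant under the stabiliser of $z_0$ in $\Gamma$. So
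\[
h(\omega,y)=e^{c(z_0,y)}\,\Psi(\omega,z_0y).
\]
By Lemma \ref{control}, $\Psi(\omega,\cdot)$ is determined almost everywhere on $Z$. It is not zero.

We claim that it depends on $\omega$ only through a scalar. Conditioning \eqref{h} on $x_1$ shows that, almost surely, $h(T\omega,\cdot)$ is a positive multiple of $h(\omega,g(x_1)\,\cdot)$ almost everywhere on $U$. Since $c$ is a cocycle, $\Psi(T\omega,\cdot)$ is a positive multiple of $\Psi(\omega,\cdot)$. Fix a probability $\varpi$ equivalent to $dz$, and rescale $\Psi(\omega,\cdot)$ by the unique scalar for which $\int\arctan\Psi\,d\varpi=\varpi(\Psi>0)$. The result is an invariant random element of the Polish space $L^0(Z)$. By ergodicity it is a fixed function $\psi\geq0$. Thus $\Psi(\omega,\cdot)=\psi/C(\omega)$.

Integrating out the last increment in \eqref{h} gives $M_\xi\psi=\psi$ almost everywhere. By Lemma \ref{control}, for every $z$ some $M_\xi^L\psi(z)$ is positive. Hence $\psi>0$ almost everywhere.

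The law of $z_0$ is also the law of $z_L$ for every $L\ge L_*$. By the same lemma it is equivalent to $dz$, and we write it as $\psi\psi^*dz$. Since \eqref{h} has total mass one, $C=M_\xi^{L_*}\psi(z_0)=\psi(z_0)$ almost surely. Integrating out all increments but the first now gives the transition rule \eqref{chain}. Finally, stationarity gives
\[
\langle\psi^*,M_\xi(\psi\phi)\rangle=\E\phi(z_1)=\E\phi(z_0)=\langle\psi^*,\psi\phi\rangle
\]
for all $\phi\ge0$, so $M_\xi^*\psi^*=\psi^*$. The orbit is admissible and $P=P_\xi$.
\end{proof}

\section{Multi-Dimensional Lead-Lag Case}\label{multi}
We return to the lead-lag signature in $\R^d$, with $\mu$ equivalent to Lebesgue measure. The first theorem is a converse to the moment theorem of \cite{Ni}. Unless an ergodic stream is rigid, its signature is sufficient only when its moments already are.

\begin{theorem}[Independent or rigid]\label{dichotomy}
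Let $P$ be ergodic and summarised by the lead-lag signature of degree $n$, with or without time. Then exactly one of the following holds.
\begin{enumerate}
\item[(a)] The increments are i.i.d.\ with law $e^{q}\mu$, where $q$ is a polynomial of degree at most $n$.
\item[(b)] There is a non-constant polynomial $q$ of degree at most $n$ such that the sums $\sum_{j=1}^Lq(x_j)$ are tight, and $q(x_0)$ is almost surely a function of $(x_j)_{j\ne0}$.
\end{enumerate}
In particular, suppose that the increments of a stream form a stationary ergodic Markov chain of finite order, with absolutely continuous finite-dimensional laws, and are not i.i.d. Then $\lim\Delta_L/L>0$ at every degree.
\end{theorem}
\begin{proof}
Write $P=P_\xi$. If $Z_\xi$ is a point, then \eqref{chain} gives (a) with $q(x)=\xi(\log g(x))$.

Otherwise $Z_\xi=H\backslash G$, where $H$ is a proper connected subgroup. It lies in the kernel of a non-zero continuous homomorphism $\vartheta:G\to\R$, which descends to $Z_\xi$. The polynomial $q=\vartheta\circ g$ has degree at most $n$, and
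\[
q(x_j)=\vartheta(z_j)-\vartheta(z_{j-1}).
\]
So its sums are tight. It is non-zero by minimality of $G$, and hence non-constant. By Lemma \ref{orbitlaw}, $z_{-1}$ is a function of $(x_j)_{j<0}$ and $z_0$ is a function of $(x_j)_{j>0}$. This gives (b).

Alternative (b) is impossible when the conditional law of $x_0$ given the other increments has a density. This is so in case (a) and for the Markov chains in the statement. Lemma \ref{loss} completes the proof.
\end{proof}

The summarised laws can nevertheless approximate any stationary stream.

\begin{theorem}[Density]\label{density}
Let $\mu$ be a non-degenerate Gaussian law, and use the lead-lag signature with time. The laws $P_\xi$ of all degrees form a weakly dense subset of the stationary laws on $(\R^d)^{\Z}$.
\end{theorem}
\begin{proof}
Uniform laws on periodic orbits are weakly dense among stationary laws \cite{Parthasarathy}. By repeating a period many times and changing one entry, it suffices to approximate the orbit of a $p$-periodic sequence $w$ with zero sum over a period. The backward difference $\partial$ is invertible on such sequences, so $w=\partial^p\bar Y$ with $\bar Y$ of period $p$.

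Let $v_1,\dots,v_p$ be the windows of length $p+1$ of $\bar Y$, and put $V(v)=\prod_i|v-v_i|^2$. For $\lambda\ge1$ define
\[
\mathcal K_\lambda\phi(y_1,\dots,y_p)=\int e^{-\lambda V(y_1,\dots,y_{p+1})}\phi(y_2,\dots,y_{p+1})\,dy_{p+1}.
\]
Since $V(v)\ge|v|^2/2-C$, this operator is bounded on $L^2(\R^{dp})$, and $\mathcal K_\lambda^p$ has a strictly positive square-integrable kernel. By Jentzsch's theorem \cite[Section V.6]{Schaefer}, the spectral radius of such a kernel is a simple eigenvalue with positive right and left eigenfunctions $\psi,\psi^*\in L^2$. By simplicity they are eigenfunctions of $\mathcal K_\lambda$, with an eigenvalue $\rho>0$. Normalised by $\langle\psi^*,\psi\rangle=1$, they define a stationary ergodic Markov chain $Y$ of order $p$. Put $x=\partial^pY$.

Given $Y_{1-p},\dots,Y_0$, the Lebesgue density of $(x_1,\dots,x_L)$ is
\[
\rho^{-L}\exp\Big(-\lambda\sum_{j=1}^LV(Y_{j-p},\dots,Y_j)\Big)\frac{\psi(Y_{L-p+1},\dots,Y_L)}{\psi(Y_{1-p},\dots,Y_0)} .
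\]
The sequence $Y$ is obtained from $x$ by $p$ summations. So the exponent and the last $p$ values of $Y$ are combinations of iterated sums of $((1,x_j))_j$, with weight bounded in terms of $p$. The density of $\mu^L$ is also a function of such sums. Integrate over the initial values and apply Lemma \ref{sums}. The law of $x$ is summarised at some degree, so it is a $P_\xi$ by Theorem \ref{main}.

Now let $\lambda\to\infty$. Let $\phi$ be the indicator of the coordinatewise $\lambda^{-1/2}$-neighbourhood of the windows of length $p$ of $\bar Y$. Then $\mathcal K_\lambda\phi\ge C^{-1}\lambda^{-d/2}\phi$, so $\rho\ge C^{-1}\lambda^{-d/2}$. For $\lambda\ge2$, Jensen's inequality gives
\[
e^{\lambda L\,\E V/2}\le\rho^{-L}\langle\psi^*,\mathcal K_{\lambda/2}^L\psi\rangle\le\rho^{-L}\|\mathcal K_1\|^L\|\psi\|_2\|\psi^*\|_2 .
\]
Letting $L\to\infty$, we obtain $\E V=O(\lambda^{-1}\log\lambda)$. The laws of $Y$ are therefore tight. Under any limit, every window of length $p+1$ is one of the $v_i$, so $Y$ is a shift of $\bar Y$. The shift is uniform by stationarity. Hence the law of $x$ tends to the uniform law on the orbit of $w$.
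\end{proof}

\section{Examples}\label{examples}
In this section $d=1$ and $\mu$ is standard Gaussian. For $n\ge2$, a law is then summarised exactly when its Lebesgue densities are functions of the signature.

\subsection{Toy Example 1: The first degree at which order matters}
\begin{example}
Use the lead-lag signature without time. For $n=2$ and $n=3$, the summarised laws are exactly the mixtures of i.i.d.\ non-degenerate Gaussian laws. For $n=4$ there is an ergodic summarised law that is not i.i.d.
\end{example}
The case $n=2$ is the density form of a theorem of Smith \cite{Smith}.

Let $2\le n\le4$. The algebra $\mathfrak g$ is spanned by a central time direction, by $e_1+e_2$, and by an ideal $\mathfrak a$ of brackets of $e_1,e_2$. This ideal is abelian because $n\le4$. Take $\mathfrak k_{r-2}=\mathfrak a$. Then $\mathfrak p_r(\xi)$ contains $\mathfrak a$ and the time direction. So $Z_\xi$ is a point, or it is $\R$ with $zg(x)=z+x$.

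In the first case the increments are i.i.d.\ with Lebesgue density $e^q$, where $\deg q\le n$. For $n\le3$ they are Gaussian. Conversely, Gaussian i.i.d.\ laws are summarised by Lemma \ref{sums}.

In the second case take $\sigma(z)=\exp(z(e_1+e_2))$. Apart from its time component, $\log(g(x)\sigma(x)^{-1})$ is divisible by $x^2$. Hence $M_\xi$ has a kernel
\[
m(z,z')={\rm const}\cdot\exp\big(-(z'-z)^2Q(z,z')\big),\qquad\deg Q\le n-2 .
\]
For $n\le3$ write $Q=a(z+z')+a'(z'-z)+a''$. If $a\ne0$, the exponent of $m(z,u)m(u,z')$ has leading term $-2au^3$. The kernel of $M_\xi^2$ is then infinite, and the orbit is not admissible. If $a=0$, the kernel is translation invariant. The invariant probability, which is unique by the proof of Lemma \ref{orbitlaw}, would be translation invariant too. This is impossible.

For $n=4$ take $Q=1+z^2+z'^2$. The kernel is symmetric and positive. Its restriction to $[-R,R]^2$ is square integrable, and the remainder has operator norm $O(1/R)$ by Schur's test. The operator is thus compact and has a positive top eigenfunction $\psi\in L^2$. This gives a stationary ergodic chain $(z_j)$ with marginal density proportional to $\psi^2$. Its increments are summarised at degree four, by Lemma \ref{sums}. They are not i.i.d., since their partial sums are tight.

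\subsection{Toy Example 2: Two ways to use an autoregression}
\begin{example}
Let $Y_j=\rho Y_{j-1}+\varepsilon_j$ be stationary, with $0<|\rho|<1$ and i.i.d.\ standard Gaussian noise. Use the lead-lag signature with time. If $Y$ is taken as the level of the stream, degree three is sufficient. If $Y$ is taken as the increment, no degree is.
\end{example}
In the first case $x_j=Y_j-Y_{j-1}$. Given $Y_0=z$, the log-density is, up to a constant,
\[
-\frac12\sum_{j=1}^L\Big(x_j+(1-\rho)\Big(z+\sum_{i<j}x_i\Big)\Big)^2 .
\]
This is a combination of iterated sums of weight at most three, so the law is summarised by Lemma \ref{sums}. It falls under Theorem \ref{dichotomy}(b), with $q(x)=x$.

In the second case $x_j=Y_j$ is a Markov chain with densities and is not i.i.d. By Theorem \ref{dichotomy}, every fixed degree loses a positive amount of information per observation.

\end{document}
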